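\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\eop}{{\bf (End of Proof)}}

\title{Non-Asymptotic Accuracy of Distribution-Based Estimation
for Latent Variables in High Dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\sloppy
\maketitle

\begin{abstract}
Hierarchical models are used to infer unobserved labels, often with a parameter dimension $d$ that is not negligible compared with the sample size $n$. For a fixed regular model, Yamazaki determined the Kullback-Leibler error of the estimated label distribution up to $o(1/n)$. Its coefficient is a trace for the maximum likelihood method and a log-determinant for the Bayes method. We prove that, under dimension-free regularity conditions, both formulas hold for all $d\le n$ with remainder $O(d^2/n^2)$, and that this order cannot be improved. Label switching adds an explicit term to the Bayes formula. The conditions are verified for Gaussian mixtures with unknown weights, means and covariances, where the relative error of the formulas is $O(d/n)$. We also show that the variational Bayes method has the coefficient of the maximum likelihood method, which confirms a conjecture of Yamazaki, and that no method treating the labels as independent does better on average.
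\end{abstract}

\section{Introduction}
A hierarchical model describes observed data together with latent variables, such as the cluster labels of a mixture. In unsupervised learning the labels are the object of interest. Since they are never revealed, the accuracy of their estimation cannot be checked on held-out data and has to be supplied by theory.

Yamazaki \cite{Y14} measured this accuracy by the Kullback-Leibler divergence between the true and the estimated joint distributions of the labels. He derived its leading term in regular models for the maximum likelihood (ML) and the Bayes methods, found the latter to be more accurate, and conjectured that the variational Bayes (VB) method is less accurate than the Bayes method. The ML coefficient had appeared in a related prediction problem \cite{Shimodaira}, and the Bayes coefficient rests on the expansion of Clarke and Barron \cite{CB}. The analysis was later extended to a single label \cite{Y15}, to redundant labels \cite{Y16} and to multidimensional latent variables \cite{Y18}. Limit theory for the VB estimate of the parameter is also available \cite{HY,ZY,PLH}; in regular models its mean is close to the ML estimator.

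These results on the label error keep the model fixed as $n\to\infty$. They do not say how many data are needed for the formulas to be accurate, although a mixture of $K$ Gaussians in $R^M$ already has about $KM^2/2$ parameters. In growing dimension, Gaussian approximations of estimators and posteriors typically require $d^2\ll n$ or more \cite{Portnoy,Spokoiny,KGB,K24}. Recently, Katsevich and Katsevich \cite{KK} went beyond this threshold for the logarithm of a deterministic Laplace integral. They assume derivative tensors of bounded operator norm, which can fail for the log-likelihoods considered here once $d\gg\sqrt n$ (Section \ref{sec:disc}).

\begin{table}[t]
\centering
\caption{Remainders in the formulas for the label error}
\begin{tabular}{|c|c|c|}
\hline
Method & Fixed model \cite{Y14} & All $d\le n$ (present paper)\\
\hline
ML & $o(1/n)$ & $O(d^2/n^2)$, sharp\\
\hline
Bayes & $o(1/n)$, no label switching & $O(d^2/n^2)$, sharp\\
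\hline
VB & no formula & $O((d/n)^{5/4})$\\
\hline
\end{tabular}
\label{tab:summary}
\end{table}

Our aim is to determine the label error throughout the range $d=o(n)$; see Table \ref{tab:summary}. There are three contributions:
(1) the ML and Bayes formulas are proved with a finite-sample remainder of optimal order, with no logarithmic factor;
(2) the conditions are verified for Gaussian mixtures, uniformly in the dimension;
(3) the error of the VB method is determined, and the two coefficients are shown to be optimal on average, one among all methods and the other among methods of product form.

Section \ref{sec:est} recalls the problem, and Section \ref{sec:def} defines the methods and the conditions. Section \ref{sec:main} states the main results. Sections \ref{sec:disc} and \ref{sec:conc} contain a discussion and conclusions. All proofs are collected in the appendix.

\section{Estimation of Latent Variables}
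\label{sec:est}
Let $x$ be observable and $y\in\{1,\dots,K\}$ latent. The model is $p(x,y|w)$ with $w\in W\subset R^d$, and the pairs $(x_i,y_i)$, $i\le n$, are drawn independently from $q(x,y)=p(x,y|w^*)$. A method observes $X^n=(x_1,\dots,x_n)$ and returns a distribution $p(Y^n|X^n)$ for $Y^n=(y_1,\dots,y_n)$. This is the Type-I estimation of \cite{Y14}.

The observations cannot distinguish parameters that differ only in the names of the labels. We describe this by a finite group $G$ of affine isometries of $R^d$ preserving $W$, such that $p(x,y|gw)=p(x,\sigma_g(y)|w)$ for a permutation $\sigma_g$ of the labels. In a mixture, $G$ consists of the $K!$ permutations of the components. The group is trivial when $W$ contains only one labeling.

\section{Definitions of the Methods and the Conditions}
\label{sec:def}
The error function is
\begin{align*}
D(n)=\frac1nE_{X^n}\bigg[\sum_{Y^n}q(Y^n|X^n)\ln\frac{q(Y^n|X^n)}{p(Y^n|X^n)}\bigg].
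\end{align*}
Let $\varphi$ be a prior density on $W$, and put $\varphi_G(w)=\sum_{g\in G}\varphi(gw)$. All optimizers below are global and are chosen measurably.

\begin{definition}[The ML method]
Let $\hat w$ maximize $\prod_ip(x_i|w)$ over $W$ and be nearest to $w^*$ in its $G$-orbit. Then $p(Y^n|X^n)=\prod_ip(y_i|x_i,\hat w)$.
\end{definition}
\begin{definition}[The Bayes method]
With the posterior $p(w|X^n)\propto\varphi(w)\prod_ip(x_i|w)$, let $p(Y^n|X^n)=\int\prod_ip(y_i|x_i,w)p(w|X^n)dw$.
\end{definition}
\begin{definition}[The VB method]
Let $\nu(dw)Q(Y^n)$ minimize $\KL(\nu\otimes Q\,\|\,p(w,Y^n|X^n))$. Relabel this pair by an element of $G$ so that $\int|w-w^*|^2d\nu$ is smallest. Then $p(Y^n|X^n)=Q(Y^n)$.
\end{definition}
Thus ML and VB are evaluated under the best naming of the labels, as in \cite{Y14}. The Bayes method needs no such convention.

Let $I_X$ and $I_{XY}$ be the Fisher information matrices of $p(x|w)$ and $p(x,y|w)$ at $w^*$. As usual, we assume that they equal the negative expected Hessians of the log-likelihoods. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $\partial_u$ for the derivative in $w$ along $u$. Let $1\le d\le n$, and assume the following for a constant $B\ge1$.
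\begin{description}
\item[(A1)] $W$ is compact and convex, has diameter at most $B$, and contains the ball of radius $1/B$ around $w^*$. Also $|G|\le B$.
\item[(A2)] $p(x,y|w)$ is positive and of class $C^4$ in $w$. There is a positive semidefinite matrix $A(x)$ such that, for all $x,y,w$ and all unit vectors $u$,
\begin{gather*}
|\partial_u^k\ln p(x,y|w)|\le(u^\top A(x)u)^{k/2}\qquad(k=1,2,3,4),\\
E(u^\top A(x)u)^8\le B,\qquad
E\Big\|\frac1n\sum_{i=1}^nA(x_i)-EA(x)\Big\|^8\le B\Big(\frac dn\Big)^4 .
\end{gather*}
\item[(A3)] $\KL(q(x)\|p(x|w))\ge B^{-1}\min_g|w-gw^*|^2$ on $W$. For every $g\neq\mathrm{id}$, $E\sum_y|p(y|x,gw^*)-q(y|x)|\ge1/B$.
\item[(A4)] $\varphi$ is positive and of class $C^2$, with $|\nabla\ln\varphi|\le Bd$ and $\|\nabla^2\ln\varphi\|\le Bd$.
\end{description}
For a fixed model on a compact convex set, these are classical regularity conditions. One takes $A(x)$ to be a scalar envelope with eight moments times the identity, and the last inequality of (A2) is then automatic. Condition (A3) follows from identifiability up to $G$, distinct components and $I_X>0$. What matters below is that the constants depend on the model only through $B$.

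\section{Non-Asymptotic Analysis of the Error Function}
\label{sec:main}
\subsection{Errors of the Three Methods}
In this subsection (A1)--(A4) are assumed, and all constants depend only on $B$.
\begin{theorem}[The error of the ML method]
\label{th:ML}
\begin{align*}
\bigg|D^{\mathrm{ML}}(n)-\frac1{2n}\Tr[(I_{XY}-I_X)I_X^{-1}]\bigg|\le C\frac{d^2}{n^2}.
\end{align*}
\end{theorem}
\begin{theorem}[The error of the Bayes method]
\label{th:Bayes}
\begin{align*}
\bigg|D^{\mathrm{Bayes}}(n)-\frac1{2n}\ln\det[I_{XY}I_X^{-1}]
-\frac1n\ln\frac{\varphi_G(w^*)}{\varphi(w^*)}\bigg|\le C\frac{d^2}{n^2}.
\end{align*}
\end{theorem}
\begin{theorem}[The error of the VB method]
\label{th:VB}
\begin{align*}
\bigg|D^{\mathrm{VB}}(n)-\frac1{2n}\Tr[(I_{XY}-I_X)I_X^{-1}]\bigg|\le C\Big(\frac dn\Big)^{5/4}.
\end{align*}
\end{theorem}
For fixed $d$ and trivial $G$, Theorems \ref{th:ML} and \ref{th:Bayes} are the main formulas of \cite{Y14}, with $o(1/n)$ improved to $O(1/n^2)$. For a mixture with a symmetric prior, the additional Bayes term is $(\ln K!)/n$. It comes from the familiar $K!$ modes of the posterior.

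Subtracting the formulas compares the methods.
\begin{corollary}
\label{cor:comp}
Let $\lambda_1,\dots,\lambda_d\ge1$ be the eigenvalues of $I_{XY}I_X^{-1}$. Both $D^{\mathrm{ML}}(n)-D^{\mathrm{Bayes}}(n)$ and $D^{\mathrm{VB}}(n)-D^{\mathrm{Bayes}}(n)$ are equal to
\begin{align*}
\frac1{2n}\sum_{j=1}^d(\lambda_j-1-\ln\lambda_j)-\frac1n\ln\frac{\varphi_G(w^*)}{\varphi(w^*)}
+O\big((d/n)^{5/4}\big).
\end{align*}
\end{corollary}
For a fixed model with trivial $G$ and $I_{XY}\ne I_X$, this is at least $c/n$ for large $n$, with $c>0$ depending on the model. This proves the conjecture of \cite{Y14} on the VB method under (A1)--(A4).

\subsection{Sharpness of the Remainder}
\begin{theorem}
\label{th:sharp}
Let $x\in R^d$, $y\in\{-1,1\}$ and
\begin{align*}
p(x,y|w)=\mathcal N(x|w,\Id)\,\frac{\exp(\sqrt3\,y\,w^\top x)}{2\cosh(\sqrt3\,w^\top x)}.
\end{align*}
Let $W$ be the unit ball, $w^*=0$, $G$ trivial and $\varphi$ uniform. Then (A1)--(A4) hold with an absolute constant, $I_X=\Id$, $I_{XY}=4\,\Id$, and
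\begin{align*}
D^{\mathrm{ML}}(n)&=\frac{3d}{2n}-\frac{3d(d+4)}{4n^2}+O\Big(\frac{d^3}{n^3}\Big),\\
D^{\mathrm{Bayes}}(n)&\le\frac{d\ln4}{2n}-\frac{3d(d+4)}{16n^2}+O\Big(\frac{d^3}{n^3}\Big).
\end{align*}
\end{theorem}
In this model both remainders have exact order $d^2/n^2$ for $1\le d\le cn$. Within that range, the remainder is $o(1/n)$ if and only if $d^2/n\to0$, and it is negligible relative to the leading term if and only if $d/n\to0$.

\subsection{Gaussian Mixtures}
Let $p(x,y|w)=\alpha_y\mathcal N(x|\mu_y,\Sigma_y)$ with $x\in R^M$ and $K\ge2$. The parameter $w$ consists of the weights $\alpha$, in the hyperplane $\sum_y\alpha_y=1$, and the natural parameters $\theta_y=(\Sigma_y^{-1}\mu_y,\Id-\Sigma_y^{-1})$. Matrices carry the Frobenius norm, and $d=K-1+KM(M+3)/2$. For a constant $B_0>1$, let
\begin{align*}
W=\{w:\ \alpha_y\ge1/B_0,\ |\theta_y|\le B_0,\ \Sigma_y^{-1}\succeq\Id/B_0\ \text{ for all }y\},
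\end{align*}
and let $G$ be the group of permutations of the components.
\begin{theorem}
\label{th:GM}
Suppose that $W$ contains the ball of radius $1/B_0$ around $w^*$, and that $|\theta_k^*-\theta_l^*|\ge1/B_0$ for $k\ne l$. Then (A1)--(A3) hold for all $M$ and all $n\ge d$, and at least $d/(2K)$ of the $\lambda_j$ exceed $1+c$. The constants $B$ and $c>0$ depend only on $K$ and $B_0$. The same holds for the submodel with $\Sigma_y=\Id$, where $d=K-1+KM$.
\end{theorem}
Hence the leading terms have exact order $d/n$, and the ML and Bayes formulas have relative error $O(d/n)$. For a symmetric prior satisfying (A4), there are constants $d_0$ and $c>0$ such that
\begin{align*}
\min\{D^{\mathrm{ML}}(n),D^{\mathrm{VB}}(n)\}\ge(1+c)D^{\mathrm{Bayes}}(n)\qquad(d_0\le d\le cn).
\end{align*}
So in high dimension the Bayes method wins by a constant factor, even though it alone pays for label switching.

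\section{Discussion}
\label{sec:disc}
\subsection{Relation to Laplace Expansions}
In the model of Theorem \ref{th:sharp}, the averaged complete log-likelihood has fourth derivative at least $18|x_1|^4/n$ at $w^*$ in the direction of $x_1$. This is of order $d^2/n$, so the derivative tensors are not bounded as in \cite{KK}. Our proofs control only the second derivative of the empirical log-likelihood uniformly in $w$. Higher derivatives enter through expectations, where the cubic term nearly cancels, as it does in Bartlett corrections \cite{Lawley}. The posterior is compared with a Gaussian by logarithmic Sobolev and transportation inequalities, tools used for Laplace approximations in \cite{KGB}.

\subsection{Comparison with Other Methods}
The ML and VB methods both have \emph{product form}: $p(Y^n|X^n)=\prod_iQ_i(y_i|X^n)$. This feature alone accounts for their larger coefficient. Write $D_w(n)$, $I_X(w)$ and $I_{XY}(w)$ when the true parameter is $w$.
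\begin{theorem}
\label{th:opt}
Let $G$ be trivial, and let (A1)--(A4) hold with the same $B$ for every true parameter in a measurable set $W_0\subset W$. Every method satisfies
\begin{align*}
\int_WD_w(n)\varphi(w)dw\ge\frac1{2n}\int_{W_0}\ln\det[I_{XY}(w)I_X^{-1}(w)]\varphi(w)dw-C\frac{d^2}{n^2}.
\end{align*}
Every method of product form satisfies
\begin{align*}
\int_WD_w(n)\varphi(w)dw\ge\frac1{2n}\int_{W_0}\Tr[I_{XY}(w)I_X^{-1}(w)-\Id]\varphi(w)dw-C\Big(\frac dn\Big)^{5/4}.
\end{align*}
\end{theorem}
The prior mass of $W_0$ can be made close to one uniformly in $d$. For example, let $W$ and $W_0$ be concentric balls of radii $\epsilon$ and $\epsilon/2$. A truncated Gaussian prior with the same center and covariance $\epsilon^3\Id/d$ satisfies (A4) with $B=\epsilon^{-3}$, and it gives $W_0$ mass at least $1-4\epsilon$.

\section{Conclusions}
\label{sec:conc}
The trace and log-determinant formulas for the label error hold with the optimal remainder $O(d^2/n^2)$. In Gaussian mixtures they are therefore accurate as soon as the sample size is a large multiple of the number of parameters. The VB method loses the entire first-order advantage of the Bayes method, and on average so does every method of product form. The results concern regular, correctly specified models on bounded parameter sets, and the constants for mixtures depend on $K$. We do not claim that the exponent $5/4$ is optimal.

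\appendix
\section*{Appendix}
\subsection*{Notation and Two Lemmas}
The positive constants $c$ and $C$, and those in $O(\cdot)$, depend only on $B$. Translate so that $w^*=0$, and put
\begin{align*}
w_g=gw^*,\qquad\delta=\sqrt{d/n},\qquad\tau=\delta^{-1/2},\qquad a(u)=u^\top A(x)u .
\end{align*}
We write $P$ and $P_n$ for the true and empirical means over $z=(x,y)$, $\|\cdot\|_k$ for the $L^k$ norm of a random quantity, and $|\cdot|_1$ for the $\ell^1$ norm over labels. Let $p_w=p(\cdot|x,w)$. A subscript $i$ denotes evaluation at $z_i$.

Let $f$ be one of the functions
\begin{align*}
f_X=\ln\frac{p(x|w)}{q(x)},\qquad f_{XY}=\ln\frac{p(x,y|w)}{q(x,y)},\qquad f_{Y|X}=-\KL(p_0\|p_w).
\end{align*}
The derivative $\partial_u^k\ln p(x|w)$ is a universal polynomial, of total order $k$, in conditional means of products of the $\partial_u^j\ln p(x,y|w)$. Thus (A2) and polarization give
\begin{align}
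|\nabla^kf[u_1,\dots,u_k]|\le C\prod_{j=1}^ka(u_j)^{1/2}\qquad(1\le k\le4),\label{eq:env}
\end{align}
and the same bound holds for $\ln p(y|x,w)$. In particular $|p_w-p_{w'}|_1\le Ca(w-w')^{1/2}$, so (A3) implies $|w_g|\ge c$ for $g\ne\mathrm{id}$.

For each $f$, define $s=\nabla f(0)$, $I=-P\nabla^2f(0)$ and
\begin{align*}
L(w)=P_nf(w),\qquad R(w)=L(w)-w^\top P_ns+\tfrac12w^\top Iw .
\end{align*}
We have $Ps=0$, because $Pf$ is maximal at $0$. Also $|s|^2\le C\,\Tr A$ and $\|\Tr A\|_8\le Cd$. For $f_{Y|X}$ we have $s=0$ and $I=J:=I_{XY}-I_X$. The loss of a plug-in parameter is therefore
\begin{align}
\Lambda(w):=P_n\KL(p_0\|p_w)=\tfrac12w^\top Jw-R_{Y|X}(w).\label{eq:Lambda}
\end{align}

Let $V_X=\{w\in W:|w|\le|w-w_g|\text{ for all }g\}$ and $V_{XY}=W$. Both sets are convex and contain a ball of radius $r\ge c$ around $0$. The sets $gV_X$ partition $W$ up to a null set.

For $f_X$ and $f_{XY}$, we have $-Pf(w)\ge c|w|^2$ on the corresponding $V$. On $V_X$ this follows from (A3) and $-Pf_{XY}=-Pf_X-Pf_{Y|X}\ge-Pf_X$. Outside $V_X$, either $w$ is at distance at least $c$ from all $w_g$, and then $-Pf_X\ge c$; or it is close to some $w_g\neq0$, and then $-Pf_{Y|X}\ge c$ by (A3) and Pinsker's inequality. Consequently $c\,\Id\preceq I\preceq C\,\Id$ for these two functions, and for them we put $m=I^{-1}P_ns$. This vector is centered with covariance $(nI)^{-1}$.

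\begin{lemma}
\label{lem:Delta}
Let $T=\sup_{|u|\le1}P_n(a(u)-\tau)_+$ and
\begin{align*}
\Delta={}&\delta+T+\|(P_n-P)A\|+\sum_g\big|(P_n-P)|p_{w_g}-p_0|_1\big|\\
&+\sum_f\Big(|P_ns|+\sup_{w\in W}\|(P_n-P)\nabla^2f(w)\|\Big).
\end{align*}
Then $\|\Delta\|_8\le C\delta$.
\end{lemma}
\emph{Proof.}
By (A2) and the Marcinkiewicz-Zygmund inequality in Hilbert space, only $T$ and the Hessians need an argument. Consider at most $e^{jd}$ functions, $j\ge1$, with $|h|\le b$ and $Ph^2\le\sigma^2$. Bernstein's inequality and a union bound give
\begin{align}
\big\|\max_h|(P_n-P)h|\big\|_8\le C(\sigma\delta\sqrt j+b\delta^2j).\label{eq:Bern}
\end{align}
Let $\mathcal U$ be a $1/4$-net of the unit sphere with at most $9^d$ points. The unit ball lies in $2\,\mathrm{conv}\,\mathcal U$, so convexity gives $T\le\max_{u\in\mathcal U}P_n(4a(u)-\tau)_+$. Now
\begin{align*}
P_n(4a-\tau)_+=P(4a-\tau)_++4(P_n-P)a-(P_n-P)\min(4a,\tau).
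\end{align*}
The first term is at most $\tau^{-2}P(4a)^3\le C\delta$. The second is controlled by (A2), and the third by (\ref{eq:Bern}) with $b=\tau$. Hence $\|T\|_8\le C\delta$.

For the Hessians, it suffices to bound $(P_n-P)\partial_u^2f(w)$ over $u\in\mathcal U$ and $w\in W$. Replace $\partial_u^2f(w)$ by
\begin{align*}
h_{u,w}=\partial_u^2f(w)\min\{1,\tau/a(u)\}.
\end{align*}
The change is at most $C(a(u)-\tau)_+$, which costs $C(T+\delta)$. By (\ref{eq:env}),
\begin{align*}
|h_{u,w}|\le C\min(a(u),\tau),\qquad|h_{u,w}-h_{u,w'}|\le C\min(a(u),\tau)\,a(w-w')^{1/2}.
\end{align*}
Take $2^{-j}$-nets of $W$, of size at most $e^{C(j+1)d}$, for $0\le j\le j_0=\lceil\log_2\delta^{-3/2}\rceil$. Moving $w$ to the finest net costs at most $C\tau2^{-j_0}(1+\|P_nA\|)^{1/2}$, whose $L^8$ norm is $O(\delta)$. The functions at level $0$ and the increments between levels $j-1$ and $j$ have $b\le C\tau$ and $\sigma\le C2^{-j}$. By (\ref{eq:Bern}), their total contribution is at most
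\begin{align*}
C\sum_{j=0}^{j_0}\big(2^{-j}\delta\sqrt{j+1}+\delta^{3/2}(j+1)\big)\le C\delta .
\end{align*}
\eop

\medskip
The map $w\mapsto P\nabla^2f(w)$ is $C$-Lipschitz, and $R$ and $\nabla R$ vanish at $0$. So, for every sample and every $w\in W$,
\begin{align}
\|\nabla^kR(w)\|\le C(\Delta+|w|)|w|^{2-k}\qquad(k=0,1,2).\label{eq:R}
\end{align}
Similarly $|L(w)-Pf(w)|\le C\Delta|w|$. For $f_X$ and $f_{XY}$ this gives
\begin{align}
-C(|w|^2+\Delta^2)\le L(w)\le-c|w|^2+C\Delta^2\qquad(w\in V).\label{eq:L}
\end{align}
Let $\cE=\{\Delta\le\varepsilon\}$, where $\varepsilon>0$ is a sufficiently small constant. Then $\Pr(\cE^c)\le C\delta^8$, and more generally
\begin{align}
E[1_{\cE^c}(1+\Delta^2)]\le CE\Delta^8\le C\delta^8.\label{eq:bad}
\end{align}

At $|w|\approx\delta$, (\ref{eq:R}) gives only $R=O(\delta^3)$. The next lemma gains a factor $\delta$ in expectation.
\begin{lemma}
\label{lem:cancel}
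Let $\omega=m+\xi$, where $m$ is $m_X$ or $m_{XY}$ and $\xi$ is an independent centered Gaussian vector, possibly zero, with covariance at most $C\,\Id/n$. Let $\Gamma$ be a fixed matrix with $\|\Gamma\|\le C$. Let $\cA\subset\{\omega\in W\}$ be an event with $\Pr(\cA^c)\le C\delta^4$. Then, for each of the three functions $R$,
\begin{align*}
E[1_\cA R(\omega)]=O(\delta^4),\qquad E[1_\cA(\Gamma\omega)^\top\nabla R(\omega)]=O(\delta^4).
\end{align*}
\end{lemma}
\emph{Proof.}
Put $[u]_i=(a_i(u)+|u|^2)^{1/2}$, $N_i=\nabla^2f_i(0)+I$ and $S_i=\nabla^3f_i(0)$. By Taylor's formula, on $\cA$ each quantity is the average over $i$ of a fixed linear combination of
\begin{align*}
N_i[\Gamma\omega,\omega]\quad\text{and}\quad S_i[\Gamma\omega,\omega,\omega],
\end{align*}
plus a remainder $O([\Gamma\omega]_i[\omega]_i^3)$. Here $\Gamma=\Id$ for the first quantity.

Write $m=P_n\zeta$ and $\omega=v+e$ with $e=\zeta_i/n$. Then $v$ is centered and independent of $z_i$. Conditioning on $v$ gives $\|[\Gamma v]_i\|_8\le C\delta$. Moreover $[\Gamma e]_i\le C(1+\Tr A_i)/n$, so $\|[\Gamma e]_i\|_8\le C\delta^2$. The same bounds hold without $\Gamma$. Hence the remainder has $L^1$ norm $O(\delta^4)$. The two polynomial terms have $L^2$ norm $O(\delta^2)$, so removing $1_\cA$ from them costs $O(\delta^4)$.

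Now expand in $v$ and $e$. The term of $N_i$ with two factors $v$ has mean zero because $EN_i=0$. Those with one factor $v$ have mean zero because $Ev=0$. The remaining term of $N_i$, and every term of $S_i$ containing $e$, has $L^1$ norm $O(\delta^4)$. Finally, third moments are additive over independent centered summands and vanish for $\xi$. With $\bar S=ES_i$, this gives
\begin{align*}
ES_i[\Gamma v,v,v]=\frac{n-1}{n^3}E\bar S[\Gamma\zeta,\zeta,\zeta]=O(d^{3/2}/n^2)=O(\delta^4).
\end{align*}
\eop

\subsection*{Proof of Theorem \ref{th:ML}}
We have $D^{\mathrm{ML}}(n)=E\Lambda(\hat w)$. Let $m=m_X$. Since $\hat w\in V_X$ and $L_X(\hat w)\ge0$, (\ref{eq:L}) gives $|\hat w|\le C\Delta$. On $\cE$ both $\hat w$ and $m$ are interior points of $W$, and the likelihood equation reads $\hat w-m=I_X^{-1}\nabla R_X(\hat w)$. Applying (\ref{eq:R}) twice, we obtain
\begin{align*}
|\hat w-m|\le C\Delta^2,\qquad\hat w-m=I_X^{-1}\nabla R_X(m)+O(\Delta^3).
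\end{align*}
Between $m$ and $\hat w$ we have $|\nabla R_{Y|X}|\le C\Delta^2$. Thus (\ref{eq:Lambda}) gives, on $\cE$,
\begin{align*}
\Lambda(\hat w)=\tfrac12m^\top Jm+(I_X^{-1}Jm)^\top\nabla R_X(m)-R_{Y|X}(m)+O(\Delta^4).
\end{align*}
By Lemma \ref{lem:cancel}, the second and third terms contribute $O(\delta^4)$ to the expectation. On $\cE^c$ we use (\ref{eq:bad}), together with $\sup_W\Lambda\le C(1+\Delta)$ and $|m|\le C\Delta$. Since $E\,m^\top Jm=\Tr[JI_X^{-1}]/n$, the theorem follows.
\eop

\subsection*{Proof of Theorem \ref{th:Bayes}}
Put $\rho_X=\varphi_G/\varphi_G(0)$ and $\rho_{XY}=\varphi/\varphi(0)$. In each case let $Z=\int_Ve^{nL}\rho\,dw$. Since $L_X$ is $G$-invariant, $\int_We^{nL_X}\varphi\,dw=\varphi_G(0)Z_X$. Therefore
\begin{align*}
nD^{\mathrm{Bayes}}(n)=\ln\frac{\varphi_G(0)}{\varphi(0)}+E\ln Z_X-E\ln Z_{XY}.
\end{align*}
We treat the two cases together. Define
\begin{align*}
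\gamma=\mathcal N(m,(nI)^{-1}),\qquad F=nR+\ln\rho,\qquad U=\ln\int_Ve^Fd\gamma .
\end{align*}
Completing the square gives
\begin{align}
\ln Z=\frac n2m^\top Im+\frac d2\ln\frac{2\pi}n-\frac12\ln\det I+U.\label{eq:Z}
\end{align}
The first term has mean $d/2$ in both cases, so
\begin{align}
nD^{\mathrm{Bayes}}(n)=\frac12\ln\det[I_{XY}I_X^{-1}]+\ln\frac{\varphi_G(0)}{\varphi(0)}+EU_X-EU_{XY}.\label{eq:DU}
\end{align}
It remains to prove $EU=O(n\delta^4)$.

\emph{Step 1: bounds for every sample.}
We have $|\nabla\ln\rho|\le Bd$, $|\ln\rho|\le Cd$ and $d\le n\Delta^2$. Integrate the upper bound of (\ref{eq:L}) over $R^d$, and the lower bound over the cube $[-r/\sqrt n,r/\sqrt n]^d\subset V$. For the probability density $\pi=e^{nL}\rho/Z$ on $V$, this yields
\begin{align}
Z=n^{-d/2}e^{O(n\Delta^2)},\qquad E_\pi e^{cn|w|^2}\le e^{Cn\Delta^2}.\label{eq:crude}
\end{align}
Hence $U=O(n\Delta^2)$ by (\ref{eq:Z}), and $E[1_{\cE^c}|U|]=O(n\delta^8)$. Also $E_\pi|w|^4\le C\Delta^4$. Let $\gamma_V$ be $\gamma$ conditioned on $V$. Its density is proportional to $e^{n(L-R)}$, and $L-R$ also satisfies (\ref{eq:L}). So $E_{\gamma_V}|w|^4\le C\Delta^4$ as well.

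\emph{Step 2: comparison with the Gaussian.}
Let $\mu$ have density proportional to $e^{-\Psi}$ on a convex set, with $\nabla^2\Psi\succeq\lambda\Id$, and let $\mathcal W_2$ be the quadratic Wasserstein distance. The transportation and logarithmic Sobolev inequalities (see \cite{BL}) state that
\begin{align*}
\mathcal W_2(\pi,\mu)^2\le\frac2\lambda\KL(\pi\|\mu)\le\frac1{\lambda^2}E_\pi\Big|\nabla\ln\frac{d\pi}{d\mu}\Big|^2 .
\end{align*}
Take $\mu=\gamma_V$ and $\lambda=cn$. Here $d\pi/d\gamma_V\propto e^F$, and $|\nabla F(w)|\le Cn(\Delta^2+|w|^2)$ by (\ref{eq:R}). Thus
\begin{align}
\mathcal W_2(\pi,\gamma_V)\le C\Delta^2.\label{eq:W2}
\end{align}
For an optimal coupling $(w,w')$, the Cauchy-Schwarz inequality gives
\begin{align*}
|E_\pi F-E_{\gamma_V}F|\le CnE\big[|w-w'|(\Delta^2+|w|^2+|w'|^2)\big]\le Cn\Delta^4 .
\end{align*}
On the other hand,
\begin{align*}
E_{\gamma_V}F\le\ln E_{\gamma_V}e^F=E_\pi F-\KL(\pi\|\gamma_V)\le E_\pi F .
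\end{align*}
On $\cE$ we have $\gamma(V^c)\le r^{-8}E_\gamma|w|^8\le C\Delta^8\le1/2$ and $\sup_V|F|\le Cn$. Since $U=\ln\gamma(V)+\ln E_{\gamma_V}e^F$, it follows that
\begin{align}
-Cn\Delta^8\le U-\int_VF\,d\gamma\le Cn\Delta^4\qquad\text{on }\cE.\label{eq:U}
\end{align}

\emph{Step 3: expectation.}
Let $\omega=m+\xi$ have conditional law $\gamma$, and let $\cA=\cE\cap\{\omega\in V\}$. Then $\Pr(\cA^c)\le C\delta^8$ and $E[1_\cE\int_VFd\gamma]=E[1_\cA F(\omega)]$. By Lemma \ref{lem:cancel}, the part $nR$ contributes $O(n\delta^4)$.

By (A4), $\rho(w)$ is a convex combination of at most $B$ functions $\exp\{h_g^\top w+O(d|w|^2)\}$ with $|h_g|\le Bd$. Let $h$ be the same convex combination of the $h_g$. Jensen's inequality and Hoeffding's lemma give
\begin{align*}
\ln\rho(w)=h^\top w+O\Big(\sum_g(h_g^\top w)^2+d|w|^2\Big).
\end{align*}
The vector $\omega$ is centered with covariance $2(nI)^{-1}$. So the $O$-term has mean $O(d^2/n)$, and $E[1_\cA h^\top\omega]=-E[1_{\cA^c}h^\top\omega]=O(d\delta^3)$. Both are $O(n\delta^4)$.
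\eop

\subsection*{Proof of Theorem \ref{th:VB}}
Optimizing one factor with the other fixed shows that $Q=\prod_iQ_i$ and
\begin{gather*}
Q_i(y)\propto\exp E_\nu\ln p(x_i,y|w),\qquad\nu(dw)\propto\varphi(w)e^{n\Phi(w)}dw,\\
\Phi(w)=\frac1n\sum_i\sum_yQ_i(y)\ln p(x_i,y|w).
\end{gather*}
These equations survive the relabeling, with $\varphi$ replaced by its image under an isometry. The loss is $P_n\KL(p_0\|Q)$. By Jensen's inequality $\ln Q_i(y)\ge E_\nu\ln p(y|x_i,w)$, so the loss is at most $E_\nu\Lambda\le C(1+\Delta)$. By (\ref{eq:bad}), we may therefore work on $\cE$, where $\|P_nA\|\le C$. Let $m=m_X$.

\emph{Step 1: $\nu$ selects one mode.}
Before the relabeling, the objective is
\begin{align*}
\KL(\nu\|p(w|X^n))+nE_\nu P_n\KL(Q\|p_w).
\end{align*}
Compare with $Q=q(Y^n|X^n)$ and $\nu$ uniform on $[-r/\sqrt n,r/\sqrt n]^d$. On this cube, the posterior density is at least $n^{d/2}e^{-Cn\Delta^2}$ by (\ref{eq:L}) and (\ref{eq:crude}), and $\Lambda\le C\delta^2$. So both terms are at most $Cn\Delta^2$ at the minimizer.

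The law of $\min_g|w-w_g|$ under the posterior is that of $|w|$ under $\pi_X$. Hence (\ref{eq:crude}) and the inequality $E_\nu h\le\KL(\nu\|\mu)+\ln E_\mu e^h$ give $E_\nu\min_g|w-w_g|^2\le C\Delta^2$.

The function $k(w)=P_n|Q-p_w|_1$ is $C$-Lipschitz, and $E_\nu k^2\le C\Delta^2$ by Pinsker's inequality. Thus $\sum_g\nu(gV_X)k(w_g)^2\le C\Delta^2$. By (A3) and the definition of $\Delta$, we have $P_n|p_{w_g}-p_{w_{g'}}|_1\ge1/(2B)$ for $g\ne g'$. So $k(w_g)\ge1/(4B)$ for all but at most one $g$, and all cells except one have total mass $O(\Delta^2)$. After the relabeling, therefore, $E_\nu|w|^2\le C\Delta^2$.

\emph{Step 2: $Q$ is close to a plug-in distribution.}
Let $\bar w=E_\nu w$, $v=w-\bar w$, $b=E_\nu a(v)$ and $\eta=\tau\Delta^2$. Note that $\eta\ge\max(\Delta^2,\Delta^{3/2})$. The definition of $T$ gives $P_n(a(v)-\tau|v|^2)_+\le\Delta|v|^2$. Hence there is $b'\ge0$ with
\begin{align}
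b\le C\eta+b',\qquad P_nb'\le C\Delta^3,\qquad P_n\min(b,b^2)\le C\eta^2.\label{eq:b}
\end{align}
The third bound follows from the first two by separating the cases $b'\le\eta$ and $b'>\eta$.

By Taylor's formula, $Q_i(y)\propto p(y|x_i,\bar w)\exp e_i(y)$ with $|e_i(y)|\le b_i/2$. Thus $|Q-p_{\bar w}|_1\le C\min(1,b)$, and
\begin{align*}
\KL(p_0\|Q)-\KL(p_0\|p_{\bar w})=\big(\ln E_{p_{\bar w}}\exp e-E_{p_{\bar w}}e\big)+\big(E_{p_{\bar w}}e-E_{p_0}e\big).
\end{align*}
The first bracket lies in $[0,\min(b,b^2)]$. The second is $O(\eta\,a(\bar w)^{1/2}+b')$. Therefore
\begin{align}
P_n\KL(p_0\|Q)=\Lambda(\bar w)+O(\Delta\eta+\eta^2).\label{eq:VBloss}
\end{align}

\emph{Step 3: $\bar w$ nearly solves the likelihood equation.}
Let $\chi(w)=(1-|w|^2/r^2)_+$. Integration by parts gives
\begin{align*}
nE_\nu[\chi\nabla\Phi]=-E_\nu[\chi\nabla\ln\varphi+\nabla\chi]=O(d).
\end{align*}
Since $|\nabla\Phi|\le C$ and $1-\chi\le C|w|^2$, we obtain $|E_\nu\nabla\Phi|\le C\Delta^2$.

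For a unit vector $u$, (\ref{eq:env}) with $k=2,3$ gives
\begin{align*}
|u^\top\{\nabla\Phi(w)-\nabla\Phi(\bar w)-\nabla^2\Phi(\bar w)v\}|
\le CP_n\big[a(u)^{1/2}\min\{a(v),a(v)^{1/2}\}\big].
\end{align*}
The minimum is at most $\tau|v|^2+(a(v)-\tau|v|^2)_+^{1/2}$. By the Cauchy-Schwarz inequality, the right-hand side is at most $C(\tau|v|^2+\Delta^{1/2}|v|)$. Averaging over $\nu$ yields $|\nabla\Phi(\bar w)|\le C\eta$.

Replacing $Q$ by $p_{\bar w}$ turns $\nabla\Phi(\bar w)$ into $\nabla L_X(\bar w)$. In the direction $u$, the change is at most $CP_n[a(u)^{1/2}\min(1,b)]\le C\eta$ by (\ref{eq:b}). Since $\nabla L_X(\bar w)=I_X(m-\bar w)+\nabla R_X(\bar w)$, we get $|\bar w-m|\le C\eta$.

By (\ref{eq:Lambda}), (\ref{eq:R}) and (\ref{eq:VBloss}), the loss on $\cE$ is $\frac12m^\top Jm+O(\Delta\eta+\eta^2)$. Finally, $E[\Delta\eta+\eta^2]=\tau E\Delta^3+\tau^2E\Delta^4=O(\delta^{5/2})$.
\eop

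\subsection*{Proof of Theorem \ref{th:sharp}}
Take $A(x)=C(\Id+xx^\top)$. Then (A2) follows from the standard bound for Gaussian sample covariances, and (A3) from $\KL(q(x)\|p(x|w))=|w|^2/2$. Under $q$, the label is uniform and independent of $x$. The scores are $s_X=x$ and $s_{XY}=(1+\sqrt3y)x$, which gives the information matrices. Moreover,
\begin{align*}
\Lambda(w)=P_n\ln\cosh(\sqrt3\,w^\top x),\qquad R_X=0,\qquad R_{XY}(w)=\tfrac32|w|^2-\Lambda(w).
\end{align*}
We use these formulas on all of $R^d$.

Let $\omega_1=m_X$, and let $\omega_2=m_{XY}+\xi$ with $\xi\sim\mathcal N(0,\Id/(4n))$. As in Lemma \ref{lem:cancel}, $\Lambda(\omega_j)$ and $|\omega_j|^2$ have $L^2$ norm $O(\delta^2)$. So an event of probability $O(\delta^8)$ contributes $O(\delta^6)$ to their means. The estimator $\hat w$ is the projection of $\omega_1$ onto $W$. For the Bayes method we use (\ref{eq:DU}), $U_X\le0$, and the lower bound in (\ref{eq:U}). We obtain
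\begin{align*}
D^{\mathrm{ML}}(n)&=E\Lambda(\omega_1)+O(\delta^6),\\
D^{\mathrm{Bayes}}(n)&\le\frac{d\ln4}{2n}+E\Lambda(\omega_2)-\frac{3d}{4n}+O(\delta^6).
\end{align*}

Given $x_1$ and $Y^n$, the vector $\omega_j$ has law $\mathcal N(\beta x_1/n,\sigma^2\Id)$, where $\beta$ and $n\sigma^2$ are bounded functions of $Y^n$. Using $\ln\cosh t=t^2/2-t^4/12+O(t^6)$ and $E|x_1|^4=d(d+2)$, we find
\begin{align*}
E\Lambda(\omega_j)=\frac32\Big(dE\sigma^2+\frac{d(d+2)}{n^2}E\beta^2\Big)-\frac94d(d+2)E\sigma^4+O(\delta^6).
\end{align*}
For $j=1$, we have $\beta=1$ and $\sigma^2=(n-1)/n^2$. For $j=2$,
\begin{align*}
\beta=\frac{1+\sqrt3y_1}4,\qquad\sigma^2=\frac1{4n}+\frac1{16n^2}\sum_{i\ge2}(1+\sqrt3y_i)^2 .
\end{align*}
In this case $E\beta^2=1/4$, $E\sigma^2=1/(2n)-1/(4n^2)$ and $E\sigma^4=1/(4n^2)+O(n^{-3})$. Substitution gives both claims.
\eop

\subsection*{Proof of Theorem \ref{th:GM}}
Here the constants depend on $K$ and $B_0$. We use two dimension-free facts about a nonzero polynomial $h$ of degree at most four in a Gaussian vector. Hypercontractivity gives $\|h\|_k\le C_k\|h\|_2$. The Carbery-Wright inequality \cite{CW} gives $\Pr(|h|\le\epsilon\|h\|_2)\le C\epsilon^{1/4}$.

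For $\theta=(\beta,H)$, define $t(x)$ by $\theta^\top t(x)=\beta^\top x+\frac12(x^\top Hx-\Tr H)$. In the submodel, $H=0$ throughout. The dimension $d'$ of $t$ satisfies $d/(2K)\le d'\le n/2$. With the log-normalizer $\psi$,
\begin{align*}
p(x,y|w)=\exp\{\kappa_y+\theta_y^\top t(x)\}\mathcal N(x|0,\Id),\qquad\kappa_y=\ln\alpha_y-\psi(\theta_y).
\end{align*}

\emph{Step 1: (A1) and (A2).}
Condition (A1) is immediate. Every component allowed by $W$ has $|\mu|\le C$, $c\,\Id\preceq\Sigma\preceq C\,\Id$ and $|\Sigma-\Id|\le C$ in Frobenius norm. Under such a component, for $u=(\beta,H)$,
\begin{align*}
E\,u^\top t&=\beta^\top\mu+\tfrac12\mu^\top H\mu+\tfrac12\Tr[H(\Sigma-\Id)]=O(|u|),\\
\mathrm{Var}(u^\top t)&=|\Sigma^{1/2}(\beta+H\mu)|^2+\tfrac12|\Sigma^{1/2}H\Sigma^{1/2}|^2\in[c|u|^2,C|u|^2].
\end{align*}
So the moments of $u^\top t$, and its cumulants $\partial_u^k\psi$, are $O(|u|^k)$ for each fixed $k$. We may thus take
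\begin{align*}
A(x)=C\{\Id+\mathrm{diag}(0,tt^\top,\dots,tt^\top)\}.
\end{align*}
It remains to show that $\|(P_n-P)tt^\top\|$ has $L^8$ norm $O(\delta)$. For bounded $d'$ this is the Marcinkiewicz-Zygmund inequality, so assume that $d'$ is large.

Tikhomirov \cite[Corollary 2]{Tikh} proved the following for a centered isotropic vector $t\in R^{d'}$ whose one-dimensional marginals have bounded eighth moments. If $n\ge2d'$, then with probability at least $1-1/d'$,
\begin{align*}
\|(P_n-P)tt^\top\|\le C\Big(\frac1n\max_i|t_i|^2+\sqrt{d'/n}\Big).
\end{align*}
This applies to our $t$ after multiplication by a random sign and by the well-conditioned matrix $(Ptt^\top)^{-1/2}$. We have $|t|^2\le C(M+|x|^4)$ in the full model and $|t|=|x|$ in the submodel. Gaussian concentration of $|x|$ therefore gives
\begin{align*}
\big\|\max_i|t_i|^2\big\|_8\le C(d+\ln^2(2n))\le Cn\delta .
\end{align*}
For independent symmetric summands $Z_i$, the Hoffmann-J{\o}rgensen inequality \cite[Proposition 6.8]{LT} bounds the $L^8$ norm of $\|\sum_iZ_i\|$ by a constant times the sum of $\|\max_i\|Z_i\|\|_8$ and a quantile of $\|\sum_iZ_i\|$ of fixed level. Applying it to the difference of two independent samples completes (A2).

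\emph{Step 2: an inequality on the circle.}
Let $\mathcal T$ be the five-dimensional space of real trigonometric polynomials in $\vartheta$ of degree at most two, with the normalized $L^2$ norm. Suppose that $h_k,h_k^*\in\mathcal T$, $k\le K$, have norm at most $C_1$. Suppose also that the nonconstant part of $h_k^*-h_l^*$ has norm at least $c_1$ for $k\neq l$. We claim that
\begin{align}
\int_0^{2\pi}\Big|\sum_ke^{h_k}-\sum_ke^{h_k^*}\Big|d\vartheta
\ge c(K,c_1,C_1)\min_\sigma\sum_k|h_{\sigma(k)}-h_k^*|,\label{eq:circle}
\end{align}
where $\sigma$ ranges over permutations.

First, exponentials of elements of $\mathcal T$ with pairwise nonconstant differences are linearly independent over the rational functions of $z=e^{i\vartheta}$. Indeed, take a shortest nontrivial relation, divide it by its last term, and differentiate. All coefficients of the shorter relation must vanish. Then the exponential of some nonconstant Laurent polynomial is rational in $z$, which is impossible because it has an essential singularity.

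We now use the usual compactness argument for mixtures \cite{Chen}. If (\ref{eq:circle}) fails, take a convergent sequence of configurations along which the integral divided by the minimum tends to zero. In the limit the two sums agree, so by independence the limiting $h_k$ are a permutation of the limiting $h_k^*$. Relabel accordingly. Along a subsequence, the differences $h_k-h_k^*$ divided by $\sum_l|h_l-h_l^*|$ converge to elements $\dot h_k\in\mathcal T$, not all zero. They satisfy $\sum_k\dot h_ke^{h_k^*}=0$, which contradicts independence.

\emph{Step 3: (A3).}
We restrict the densities to a random ellipse, a device used for Gaussian polynomials in \cite{Kane}. Let $\xi,\xi'$ be independent standard Gaussian vectors. Then $x(\vartheta)=\xi\cos\vartheta+\xi'\sin\vartheta$ is standard Gaussian for every $\vartheta$. The map
\begin{align*}
(\kappa,\theta)\mapsto\kappa+\theta^\top t(x(\cdot))\in\mathcal T
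\end{align*}
is linear. The squared norm of the image has mean $\kappa^2+|\beta|^2+|H|^2/2$, and that of its nonconstant part has mean $|\beta|^2+|H|^2/4$. Both are polynomials of degree at most four in $(\xi,\xi')$.

Apply the Markov and Carbery-Wright inequalities to the $2K$ vectors $(\kappa_k,\theta_k)$, $(\kappa_k^*,\theta_k^*)$ and to their pairwise differences. With probability at least $1/2$, all these squared norms lie within constant factors of their means. On this event (\ref{eq:circle}) applies to the images $h_k,h_k^*$. Hence
\begin{align*}
\int|p(x|w)-q(x)|dx&=\frac1{2\pi}E\int_0^{2\pi}\Big|\sum_ke^{h_k}-\sum_ke^{h_k^*}\Big|d\vartheta\\
&\ge c\min_\sigma\sum_k|(\kappa_{\sigma(k)},\theta_{\sigma(k)})-(\kappa_k^*,\theta_k^*)|
\ge c\min_g|w-gw^*|.
\end{align*}
The last step uses that $\alpha_k=\exp\{\kappa_k+\psi(\theta_k)\}$ is a Lipschitz function of $(\kappa_k,\theta_k)$ on the relevant set. Pinsker's inequality gives the first part of (A3). The same argument with one term in each sum gives $\int|q(x,k)-q(x,l)|dx\ge c$ for $k\ne l$, which implies the second part.

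\emph{Step 4: the eigenvalues.}
Since $s_X=E[s_{XY}|x]$, we have $J=E\,\mathrm{Cov}(s_{XY}|x)$. For a unit vector $u$ in the block of $\theta_1$, this gives
\begin{align*}
u^\top Ju=E\big[q(1|x)\{1-q(1|x)\}\{u^\top(t-\nabla\psi(\theta_1^*))\}^2\big].
\end{align*}
Under the first component, each $\ln\{q(x,k)/q(x,1)\}$ has bounded $L^2$ norm. So $q(1|x)\{1-q(1|x)\}\ge c$ with probability at least $3/4$. By the Carbery-Wright inequality, the squared factor is also at least $c$ with probability at least $3/4$. As $\alpha_1^*\ge1/B_0$, we get $u^\top Ju\ge c$ on a subspace of dimension $d'$. Since $I_X\preceq C\,\Id$, the Courant-Fischer theorem completes the proof.
\eop

\subsection*{Proof of Theorem \ref{th:opt}}
Let $w$ be drawn from $\varphi$. Up to a term independent of the method, $n\int D_w(n)\varphi(w)dw$ is the expectation of $-\ln p(Y^n|X^n)$. It is therefore minimized by the Bayes method and, among methods of product form, by the product of the Bayes marginals. Since errors are nonnegative, it suffices to bound the errors of these two methods from below at each point of $W_0$. The first claim then follows from Theorem \ref{th:Bayes}.

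For the second claim, fix a true parameter in $W_0$ and translate it to $0$. Let $\pi$ be the posterior, and put $Q=E_\pi p_w$, $\bar w=E_\pi w$ and $b=E_\pi a(w-\bar w)$. We work on $\cE$. Since $E_\pi|w|^2\le C\Delta^2$, the bounds (\ref{eq:b}) hold for $b$, and for the same reason they hold for $a(\bar w)$. Taylor's formula and $|\partial_v^2p_w|_1\le Ca(v)$ give $|Q-p_{\bar w}|_1\le C\min(1,b)$.

If $a(\bar w)\le1$, then $\ln t\le t-1$ and (\ref{eq:env}) give
\begin{align*}
\KL(p_0\|p_{\bar w})-\KL(p_0\|Q)
&\le\sum_y\Big(\frac{p_0(y)}{p_{\bar w}(y)}-1\Big)\{Q(y)-p_{\bar w}(y)\}\\
&\le Ca(\bar w)^{1/2}\min(1,b).
\end{align*}
If $a(\bar w)>1$, the left-hand side is at most $\KL(p_0\|p_{\bar w})\le C\min\{a(\bar w),a(\bar w)^2\}$. Averaging over the sample, we obtain
\begin{align*}
P_n\KL(p_0\|Q)\ge\Lambda(\bar w)-C(\Delta\eta+\eta^2).
\end{align*}
By (\ref{eq:W2}) and $\gamma(V^c)\le C\Delta^8$, we have $|\bar w-m_X|\le C\Delta^2$. Hence $\Lambda(\bar w)=\frac12m_X^\top Jm_X+O(\Delta^3)$. On $\cE^c$ the loss is nonnegative. Taking expectations and using (\ref{eq:bad}) proves the claim.
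\eop

\end{document}
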